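# One Triangle Inequality: Sample Complexity of Hypercube Walks Without Bessel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hypercube Walk Estimator (HWE) of Dubey, Sehanobish and Choromanski approximates the partition function $\mathcal Z=\mathrm{tr}(e^{-\beta H})$ of $n$ spins using random walks that halt with probability $p$. Their main theorem states that its Vanilla variant reaches relative error $\epsilon$ with probability $1-\delta$ after $\mathcal O\big(\epsilon^{-2}\delta^{-1}\exp(\mathcal O(\beta nd/\sqrt{1-p}))\big)$ samples, where $d$ is the coupling degree. We give a simpler, self-contained proof. The variance analysis becomes one triangle inequality in $L^2$, whose right-hand side is the exponential series. Bessel asymptotics, Gershgorin's theorem and the restriction to one-hot features all disappear. The same lines therefore cover the Continuous Trail variant with Hutchinson probes, which those authors implement but do not bound, and give explicit constants with a smaller exponent.

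## 1 Introduction

The thermodynamics of a quantum spin system at inverse temperature $\beta>0$ is determined by $\mathcal Z=\mathrm{tr}(e^{-\beta H})$. For $n$ spins the Hamiltonian has dimension $N=2^n$, so it soon becomes too large to store. Dubey, Sehanobish and Choromanski [6] avoid storing it. Their HWE launches two weighted walks from a random configuration and multiplies their outputs.

They define two kinds of walk. A *Continuous Trail* walk deposits weight at every step and is the one used in their experiments. A *Vanilla* walk deposits weight only when it halts. It is introduced so that the second moment has no cross-terms, and their sample complexity theorem [6, Theorem 3.1] is proved for it alone.

We observe that the second moment never needs to be expanded. An event $A$, reweighted by its probability, satisfies

$$\mathbb E\,\frac{\mathbb I[A]}{\mathbb P(A)}=1,\qquad \left\|\frac{\mathbb I[A]}{\mathbb P(A)}\right\|_{L^2}=\frac1{\sqrt{\mathbb P(A)}},\tag{1}$$

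where $\|U\|_{L^2}=(\mathbb E U^2)^{1/2}$. Either walk keeps the $\ell$-th Taylor term of $e^{-\beta H/2}$ with probability proportional to $(1-p)^\ell$. Adding the $L^2$ bounds of the terms thus gives an exponential series again, with $\beta/\sqrt{1-p}$ in place of $\beta$.

**Setting and Models.** Let $H$ be any real symmetric $N\times N$ matrix, and put

$$W=\max_u\sum_w|H_{uw}|,\qquad \tau=\frac{\mathrm{tr}\,H}{N}\le W.$$

The examples in [6] are the transverse field Ising model (TFIM), the Sherrington-Kirkpatrick (SK) model and the XXZ model. We write $d$ for the mean degree of the coupling graph, replaced by $1$ if it is smaller. As in [6], interaction strengths are constants in the $\mathcal O$-notation.

**Contributions.** One argument gives:

- **A simpler proof** of [6, Theorem 3.1], valid for every $p\in(0,1)$ and including the unbiasedness on which it rests.
- **Both walks**, with or without Hutchinson probes.
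- **A smaller exponent** for the three models: $2\beta W/\sqrt{1-p}$, against $2\beta W(1+1/\sqrt{1-p})$ in [6, Eq. 13].

**Organization.** Section 3.1 defines the estimator, states the theorem and proves unbiasedness. Sections 3.2–3.4 bound $W$ for each model. Section 4 compares the two proofs. The theorem is proved in Appendix A.

## 2 Related Work

**Graph Random Features (GRF).** The estimator, and the plan of combining a second moment bound with Chebyshev's inequality, come from [6]. The features and the path-counting proof of their unbiasedness are those of [5, 13]. The closest antecedent of our argument is due to Reid et al. [14, Theorem 3.1], who bound the $\ell_1$ norm of a feature term by term in the worst case. Here that method gives $1/(1-p)$ in the exponent, which does not recover the theorem as $p\to1$. Taking the termwise bound in $L^2$ supplies the square root.

**Randomized truncation.** Scoring a walk at its end goes back to von Neumann and Ulam [8], and scoring it at every step to Wasow [15]. These are now called single-term and Russian roulette estimators, and Beatson and Adams [3] treat them as one family, as we do. Second moments of geometrically truncated Taylor series are bounded in [4] by expanding the square and applying Cauchy-Schwarz to the cross-terms. We claim no novelty for these devices or for the classical inequalities used below.

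**Stochastic trace estimation.** The random sign probes are Hutchinson's [9]. Adams et al. [1] combine them with randomly truncated matrix series. Walks with transitions proportional to $|H_{uw}|$ are used to estimate traces and entries of matrix polynomials in [2, 7, 10], with costs controlled by $W$. Our lower bound on $\mathcal Z$ is the standard infinite-temperature case of the Peierls variational bound [11]. For background on Minkowski's and Jensen's inequalities, see [12].

## 3 One Triangle Inequality

### 3.1 Hypercube Walk Estimator (HWE)

Let $t_{uw}=|H_{uw}|/\sum_{w'}|H_{uw'}|$. If row $u$ vanishes, let the walk stay put, so that $t_{uu}=1$. From a root $v$, run the Markov chain $v=v_0,v_1,\dots$ with these transition probabilities. Independently draw a length $L$ with $\mathbb P(L=\ell)=p(1-p)^\ell$ for $\ell\ge0$. Only the first $L$ steps need to be simulated.

With $e_u$ the coordinate vector of $u$, the *load* after $\ell$ steps is

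$$y_\ell=\Bigg(\prod_{s=0}^{\ell-1}\frac{H_{v_sv_{s+1}}}{t_{v_sv_{s+1}}}\Bigg)e_{v_\ell},\qquad\text{and}\qquad \|y_\ell\|_1\le W^\ell,\tag{2}$$

because the modulus of each factor is an absolute row sum of $H$.

For a power series $g(x)=\sum_\ell\alpha_\ell x^\ell$, the feature of the walk is

$$\phi=\sum_{\ell\ge0}\alpha_\ell\,\frac{\mathbb I[A_\ell]}{\mathbb P(A_\ell)}\,y_\ell,\qquad \mathbb P(A_\ell)=c\,(1-p)^\ell.\tag{3}$$

The two variants differ only in the events $A_\ell$:

- *Vanilla* [6, Eq. 2]: $A_\ell=\{L=\ell\}$ and $c=p$.
- *Continuous Trail* [6, Eq. 3]: $A_\ell=\{L\ge\ell\}$ and $c=1$.

One *sample* draws a uniform root $v$, builds features $\phi,\phi'$ from two independent walks out of $v$, and returns

$$\xi=\phi^\top Q\,\phi'.$$

Here either $Q=I$, the case analyzed in [6, Appendix A], or $Q=zz^\top$ for an independent uniform probe $z\in\{-1,1\}^N$. In both cases $\mathbb EQ=I$ and $|Q_{uw}|\le1$. From $M$ independent samples we form

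$$\hat{\mathcal Z}=\frac NM\sum_{m=1}^M\xi_m.$$

**Theorem 3.1 (Sample Complexity).** *Let $g(x)=e^{-\beta x/2}$ and let $p,\epsilon,\delta\in(0,1)$. For either walk and either choice of $Q$, we have $\mathbb P(|\hat{\mathcal Z}-\mathcal Z|\ge\epsilon\mathcal Z)\le\delta$ whenever*

$$M\ge\frac{K}{\epsilon^2\delta},\qquad K=\frac1{c^2}\exp\left(2\beta\tau+\frac{2\beta W}{\sqrt{1-p}}\right).$$

*In particular, if $W=\mathcal O(nd)$, then $M=\mathcal O\Big(\frac1{\epsilon^2\delta}\exp\Big(\mathcal O\Big(\frac{\beta nd}{\sqrt{1-p}}\Big)\Big)\Big)$ samples suffice.*

The proof is in Appendix A. For the Vanilla walk the outer $\mathcal O$ absorbs $c^{-2}=p^{-2}$, exactly as it does in [6, Eqs. 10–11]. Appendix C shows that this factor is unavoidable.

The next two statements identify the mean. Absolute values of matrices and vectors are taken entrywise. We assume that $\sum_\ell|\alpha_\ell|\,|H|^\ell$ converges. This always holds in Theorem 3.1, where the sum is $e^{\beta|H|/2}$.

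**Proposition 3.2 (Mean of a Feature, cf. [5, 13]).** $\mathbb E[\phi\mid v]=g(H)e_v$.

*Proof.* The probability of a path cancels the denominators in (2), and a path of probability zero traverses a zero entry of $H$. Summing over paths and using symmetry gives $\mathbb E[y_\ell\mid v]=H^\ell e_v$ and $\mathbb E[\,|y_\ell|\mid v]=|H|^\ell e_v$. The multiplier $\mathbb I[A_\ell]/\mathbb P(A_\ell)$ is nonnegative, has mean one and is independent of the chain. So (3) can be averaged term by term, by Fubini's theorem. □

**Theorem 3.3 (Unbiasedness, cf. [6]).** *With $f=g^2$, we have $\mathbb E\hat{\mathcal Z}=\mathrm{tr}f(H)$.*

*Proof.* Given $v$, the factors $\phi,Q,\phi'$ are independent. Hence $\mathbb E[\xi\mid v]=(g(H)e_v)^\top g(H)e_v=f(H)_{vv}$. Now average over $v$. □

### 3.2 Adaptation for TFIM

A nonidentity Pauli string is traceless, and each of its rows has one nonzero entry, of modulus one. So in all three models $\tau=0$, and $W$ is at most the sum of the absolute values of the coefficients.

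For $H=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_ih_iX_i$ there are at most $nd/2$ nonzero couplings, and therefore

$$W\le\tfrac12\,nd\max|J_{ij}|+n\max|h_i|=\mathcal O(nd).$$

### 3.3 Adaptation for the SK Model

The Hamiltonian has the same form, with $d=n-1$ and $k=\binom n2$ independent couplings $J_{ij}\sim\mathcal N(0,J^2/n)$. Theorem 3.1 applies to every realization, with its own value of $W$.

The sum $\sum|J_{ij}|$ is the largest of $2^k$ signed sums, each distributed as $\mathcal N(0,kJ^2/n)$. It therefore exceeds $2kJ/\sqrt n$ with probability at most $2^ke^{-2k}\le e^{-k}$. Outside this event,

$$W\le J\sqrt n\,d+n\max|h_i|=\mathcal O(nd).$$

### 3.4 Adaptation for the XXZ Model

The matrix $H=\sum_{i<j}J_{ij}(X_iX_j+Y_iY_j+\Delta Z_iZ_j)$ is real symmetric, and

$$W\le\tfrac12(2+|\Delta|)\,nd\max|J_{ij}|=\mathcal O(nd).$$

The magnetization sectors need no special treatment, since we never assume that the walk graph is connected.

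## 4 Comparison of the Proofs

Both proofs end with Chebyshev's inequality. Table 1 lists the steps that come before it.

Table 1: Ingredients and scope of the two arguments.

| | Proof in [6] | Present proof |
|---|---|---|
| Mean of a feature | Quoted from [5] | Proved in Proposition 3.2 |
| Cross-terms between steps | Removed by changing the walk | Never formed |
| Sum over lengths | Modified Bessel function $I_0$ | Exponential series |
| Growth of that sum | Asymptotics of $I_0$ | No step needed |
| Lower bound on $\mathcal Z/N$ | $e^{-\beta W}$, by Gershgorin | $e^{-\beta\tau}$, by convexity |
| Estimators covered | Vanilla, without probes | Both walks, with or without probes |

Since $\tau\le W$, Theorem 3.1 implies the more precise bound [6, Eq. 13] for every real symmetric $H$.

## 5 Conclusion

The sample complexity of HWE follows from adding $L^2$ norms along a Taylor series. Random halting multiplies the $\ell$-th norm by a constant times $(1-p)^{-\ell/2}$, which accounts for the parameter $\beta/\sqrt{1-p}$. The argument ignores how the terms are correlated, so it needs no separate walk designed for the analysis.

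## A Proof of Theorem 3.1

*Proof.* By (2) and (3),

$$\|\phi\|_1\le T:=\sum_{\ell\ge0}\frac{(\beta W/2)^\ell}{\ell!}\,\frac{\mathbb I[A_\ell]}{\mathbb P(A_\ell)}.$$

Define $T'$ likewise for the second walk. Each depends only on the length of its own walk, so $T$ and $T'$ are i.i.d. Since $|Q_{uw}|\le1$, we have $|\xi|\le TT'$. The triangle inequality in $L^2$ (Minkowski's inequality) and (1) give

$$\|\xi\|_{L^2}\le\|T\|_{L^2}^2\le\Bigg(\sum_{\ell\ge0}\frac{(\beta W/2)^\ell}{\ell!\,\sqrt{c(1-p)^\ell}}\Bigg)^2=\frac1c\exp\left(\frac{\beta W}{\sqrt{1-p}}\right).$$

The eigenvalues $E_i$ of $H$ have mean $\tau$. By Theorem 3.3 and convexity,

$$\mathbb E\xi=\frac{\mathcal Z}{N}=\frac1N\sum_ie^{-\beta E_i}\ge e^{-\beta\tau}.$$

Hence $\mathbb E\xi^2\le K(\mathbb E\xi)^2$, and Chebyshev's inequality yields

$$\mathbb P\big(|\hat{\mathcal Z}-\mathcal Z|\ge\epsilon\mathcal Z\big)\le\frac{K}{M\epsilon^2}\le\delta.\qquad\square$$

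## B Reusing Probes

This appendix is not needed for Theorem 3.1. It treats the implementation in [6, Algorithm 4], which draws $S$ independent probes, uses each for $M$ independent roots, and runs $R$ pairs of walks from each root.

**Corollary B.1.** *The output of this scheme is unbiased and has variance at most $\mathcal Z^2(2+K/M)/S$. Thus $M\ge K$ and $S\ge3/(\epsilon^2\delta)$ give relative error at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Unbiasedness follows from Theorem 3.3 by linearity. Let $B=e^{-\beta H}$, and consider the estimate obtained from one probe $z$. By Proposition 3.2, its conditional mean given $z$ is $\sum_v(z^\top g(H)e_v)^2=z^\top Bz$.

Given $z$, the $M$ root averages are independent. By convexity, each has unconditional second moment at most $\mathbb E\xi^2$. The expected conditional variance of the estimate is therefore at most $N^2\,\mathbb E\xi^2/M\le K\mathcal Z^2/M$.

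The products $z_uz_w$ with $u<w$ are centered and orthonormal, and $B$ is positive definite. So, as in [9],

$$\mathrm{Var}(z^\top Bz)=2\sum_{u\ne w}B_{uw}^2\le2\,\mathrm{tr}(B^2)\le2\mathcal Z^2.$$

Add the two contributions, divide by $S$, and apply Chebyshev's inequality. □

## C Limitations

Like the bound in [6], ours is exponential in $\beta W$. It does not remove the sign problem, and we do not claim that the exponent is optimal.

The factor $p^{-2}$ cannot be removed for the Vanilla walk. If $H=0$, a sample vanishes unless both lengths are zero. Then $\hat{\mathcal Z}=0$ with probability at least $1-Mp^2$, so any guarantee with $\epsilon<1$ requires $M\ge(1-\delta)/p^2$.

For a general series $g$, the convergence assumption of Section 3.1 is necessary for $\mathbb E\phi$ to exist at every root. For the Vanilla walk, $\mathbb E[\,|\phi|\mid v]=\sum_\ell|\alpha_\ell|\,|H|^\ell e_v$. For the Continuous Trail walk, let $\phi^{(\ell)}$ be the feature obtained when $L=\ell$. Integrability means that $\sum_\ell(1-p)^\ell\,\mathbb E|\phi^{(\ell)}|$ converges. Since $\phi^{(\ell)}-\phi^{(\ell-1)}=\alpha_\ell(1-p)^{-\ell}y_\ell$, this again forces $\sum_\ell|\alpha_\ell|\,|H|^\ell e_v$ to converge.
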